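# False Certainty about Surplus Directions in Logistic Gaussian Process Regression with Projection Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokdar, Zhu and Ghosh (2010) model a conditional density by a logistic Gaussian process on a $d$-dimensional projection of the predictors. When $d$ exceeds the dimension of the central subspace, a continuum of subspaces is exactly correct, and one expects the posterior to stay spread over it. We prove that if the projection is orthonormal and the rescaling parameters are bounded away from zero, the posterior instead collapses to a single data-dependent subspace. We assume bounded predictors and tail conditions on the hyperprior. The result covers elliptical designs with Hölder smoothness above $(d+1)/2$, and smooth non-elliptical designs with an analytic truth. Under these priors, choosing the dimension from posterior radii selects the largest candidate. For spherical designs and invariant priors, the subspace on which the posterior settles is asymptotically uniform among the correct ones. For elliptical designs and infinitely smooth truths we also allow the predictor rescalings to be small, and find that $n^{-1/2}$ separates certainty about a direction from complete ignorance of it.

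**Keywords:** Central Subspace, Gaussian Process, Over-specification, Partial Identification, Stochastic Stability

## 1 Introduction

Subspace projection models assume that $p(y\mid \mathbf x)=p(y\mid \mathbf P_{S}\mathbf x)$, where $\mathbf P_S$ projects onto a $d$-dimensional subspace $S\subset\mathbb R^p$. Tokdar, Zhu and Ghosh (2010), hereafter TZG, combine this assumption with a logistic Gaussian process prior. They prove that the posterior of $S$ concentrates at the central subspace $S_0$ when $d$ equals $d_0=\dim S_0$, and they leave other values of $d$ open. Tokdar (2011) obtains contraction rates for the conditional density. In the related problem of density estimation, Odin, Bachoc and Lagnoux (2024) show that subspaces drawn from the posterior nearly contain $S_0$.

For $d_0<d<p$, every member of
$$\mathcal V=\{S:\ \dim S=d,\ S\supset S_0\}$$
is correct, and the results above do not say how the posterior is distributed along $\mathcal V$. TZG expect it to be diffuse, and they build a rule for choosing $d$ on this expectation. They also suggest parametrizing by $\mathbf P_S$ instead of by an unconstrained basis. Orthonormal parametrizations have since been adopted in the two theoretical papers just cited and in applied work (Gyamfi et al. 2026). This raises a question. With such a prior, does the posterior recognize that the surplus directions are arbitrary?

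We show that it does not. Suppose that the rescaling parameters are bounded away from zero, and that the design, truth and hyperprior satisfy the regularity conditions of Theorem 3.1. Then the posterior of $S$ is asymptotically a point mass. If the design is spherical and the prior is rotation invariant, the location of this point is pure noise: it is asymptotically uniform on $\mathcal V$, and along one data sequence it returns arbitrarily close to every point of $\mathcal V$. When rescalings may be small, Theorem 3.2 gives a dichotomy for elliptical designs and infinitely smooth truths. Directions rescaled by more than $n^{-1/2+\delta}$ are pinned down, while those rescaled by less than $n^{-1/2-\delta}$ keep their uniform prior.

This behavior differs from that of regular partially identified models, whose posteriors remain spread over the identified set (Moon and Schorfheide 2012). It also differs from the polarization among equally *wrong* models described by Berk (1966) and Yang and Zhu (2018). That effect comes from differences between pseudo-true densities, whereas our competing models all converge to the same true density. The closest precedent is Oelrich et al. (2020). They compute the variance of the log Bayes factor between two Gaussian linear models and observe that it grows with the degrees of freedom the models do not share. We prove degeneracy of the posterior itself, over a continuum of non-conjugate nonparametric models with random hyperparameters.

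Our proof never evaluates a marginal likelihood. It adapts the idea of stochastic stability from spin glass theory (Aizenman and Contucci 1998). It also uses the prior shift behind semiparametric Bernstein–von Mises theorems (Castillo 2012; Castillo and Rousseau 2015), and the fact that random linear tilts localize a measure (see Eldan 2020).

Section 2 specifies the model and Section 3 states the main results. Section 4 derives consequences for dimension selection and predictor importance, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model

We work in the framework of Tokdar (2011). The response is mapped to $t=G_0(y)\in[0,1]$ by a fixed distribution function. The predictor has a density $q$ on a convex body $\mathcal X$ inside the closed unit ball $\mathbb U\subset\mathbb R^p$, and $q$ is bounded away from zero on compact subsets of the interior of $\mathcal X$. For a continuous $w$ on $\mathbb U\times[0,1]$, let
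$$f_w(\mathbf x,t)=e^{w(\mathbf x,t)}\Big/\int_0^1e^{w(\mathbf x,u)}du .$$
The observations $z_i=(\mathbf x_i,t_i)$ are independent, with conditional density $f_0=f_{w_0}$. We assume that $w_0(\mathbf x,t)=w_0(\mathbf P_0\mathbf x,t)$, where $\mathbf P_0=\mathbf P_{S_0}$, and that the gradients $\nabla_{\mathbf x}f_0$ on $\mathcal X\times[0,1]$ span $S_0$. Throughout, $\max(d_0,1)\le d<p$.

Let $W$ be the centered Gaussian process on $\mathbb R^{d+1}$ with covariance $\tau^2e^{-|\mathbf u-\mathbf u'|^2}$, where $\tau>0$ is fixed. The prior $\Pi$ sets
$$w(\mathbf x,t)=W(\beta_1\mathbf b_1^\top\mathbf x,\dots,\beta_d\mathbf b_d^\top\mathbf x,\beta_yt).\tag{1}$$
Here $\mathbf B=[\mathbf b_1:\cdots:\mathbf b_d]$ has orthonormal columns spanning $S$, the rescalings satisfy $\beta_1\ge\dots\ge\beta_d>0$ and $\beta_y>0$, and $\theta=(\mathbf B,\boldsymbol\beta,\beta_y)$ is independent of $W$. We assume that for some $\gamma,C>0$, all large $a$, all $\eta\in(0,1)$ and all orthonormal $\mathbf B_*$,
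$$\Pi\{\max(\beta_1,\beta_y)>a\}\le e^{-a^\gamma/C},\tag{2}$$
$$\Pi\Big\{\|\mathbf B-\mathbf B_*\|+\sum_j|\beta_j-a|+|\beta_y-a|\le\eta\Big\}\ge\eta^Ce^{-a^\gamma(\log a)^C}.\tag{3}$$
The prior is called *invariant* if $\mathbf B$ is uniform and independent of the rescalings.

The main example is the *projection prior*. It is invariant, and all its rescalings equal one variable whose $(d+1)$th power has a gamma distribution truncated away from zero. It satisfies (2) and (3) with $\gamma=d+1$. This is the prior of Tokdar (2011) at a fixed dimension, truncated as in Odin et al. (2024).

A basis with independent normal entries of fixed variance also leads to the form (1), through its singular value decomposition. With a truncated gamma prior on $\beta_y^2$, this version of the TZG prior is invariant and has $\gamma=2$. Its smallest rescaling $\beta_d$ is not bounded away from zero.

The design enters our analysis through
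$$\mathbf r_S(\mathbf x)=\mathbb E(\mathbf x\mid \mathbf P_S\mathbf x).$$
We call it *smooth* if $\mathbf r_S(\mathbf x)=\Psi(S,\mathbf P_S\mathbf x)$ for a $C^\infty$ map $\Psi$ on $\mathcal G_{p,d}\times\mathbb R^p$, where $\mathcal G_{p,d}$ is the Grassmannian. We call it *elliptical* if $q(\mathbf x)$ is a function of $\mathbf x^\top\Sigma^{-1}\mathbf x$. Elliptical designs are smooth, with $\mathbf r_S(\mathbf x)=\Sigma\mathbf B(\mathbf B^\top\Sigma\mathbf B)^{-1}\mathbf B^\top\mathbf x$. Every strictly positive $C^\infty$ density on $\mathbb U$ is also smooth (Lemma A.6), so nonlinear confounding among the predictors is allowed.

## 3 Posterior Collapse

For subspaces of a common dimension $k$, let $\rho(S,S')^2=1-\operatorname{tr}(\mathbf P_S\mathbf P_{S'})/k$. For a finite measure $\nu$ on $\mathcal G_{p,k}$, define
$$\operatorname{spread}(\nu)=\iint\rho(S,S')^2\,\nu(dS)\,\nu(dS').$$
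Let $\nu_n$ be the posterior distribution of $S$, and let $\hat S_n$ minimize $\int\rho(\cdot,S)^2\nu_n(dS)$.

**Theorem 3.1.** *Assume (2) and (3), and that $\min(\beta_d,\beta_y)\ge\underline\beta$ under the prior for some constant $\underline\beta>0$. Assume also one of the following.*

*(a) The design is elliptical, $w_0$ is Hölder smooth of order $s>(d+1)/2$, and $\gamma=d+1$.*

*(b) The design is smooth and $w_0$ is real analytic on a neighborhood of $\mathbb U\times[0,1]$.*

*Then, in probability,*
$$\int\rho(S,\hat S_n)^2\,\nu_n(dS)\le\operatorname{spread}(\nu_n)\to0,\qquad \|(\mathbf I-\mathbf P_{\hat S_n})\mathbf P_0\|\to0 .$$

The proof replaces about $\lambda\sqrt n$ observations by draws from a perturbed distribution whose density oscillates rapidly in $t$. There are arbitrarily many nearly orthogonal perturbations of this kind. If one is chosen at random, the law of the sample barely changes, however large the constant $\lambda$ is. Yet the replacement multiplies the posterior of $S$ by $e^{\lambda\zeta(S)}$ and a deterministic factor, where $\zeta$ is asymptotically a Gaussian field that distinguishes any two subspaces. Such a tilt leaves little spread when $\lambda$ is large. The posterior must therefore have had little spread to begin with.

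A small rescaling switches a direction off, a device exploited by Castillo and Randrianarisoa (2024) for adaptation. The next result shows how small the rescaling must be to prevent collapse.

**Theorem 3.2.** *Assume that the design is elliptical and $w_0\in C^\infty$. Let the prior be invariant, satisfy (2) and (3), and have $\beta_y\ge\underline\beta>0$. Fix $0<\delta<1/2$ and $0\le k\le d$. Let $\Pi_{n,k}$ be the posterior of $\theta$ restricted, without renormalization, to the event*
$$\beta_j\ge n^{-1/2+\delta}\ \text{ for } j\le k,\qquad \beta_j\le n^{-1/2-\delta}\ \text{ for } j>k .$$
*Then the following hold in probability.*

1. *If $k\ge1$, the image of $\Pi_{n,k}$ under $\theta\mapsto\operatorname{span}(\mathbf b_1,\dots,\mathbf b_k)$ has spread tending to zero.*
2. *$\Pi_{n,k}$ is within $o(1)$ in total variation of a measure under which, given the other parameters, $(\mathbf b_{k+1},\dots,\mathbf b_d)$ is a uniform orthonormal frame orthogonal to $\mathbf b_1,\dots,\mathbf b_k$.*

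Thus, given the number of active directions, partial uncertainty about them requires a rescaling of order $n^{-1/2+o(1)}$.

**Remark.** Suppose in addition that $\Pi(\beta_d<u)\le\exp(-u^{-c})$ for some $c>0$ and all small $u$. Then $\operatorname{spread}(\nu_n)\to0$ in probability. This covers separate generalized inverse Gaussian priors on the predictor rescalings, which have full support on $(0,\infty)$.

## 4 Posterior Summaries

### 4.1 Selecting $\dim(S)$

Fix $\alpha\in(0,1)$. Let $\operatorname{rad}(d,\alpha)$ be the radius of the smallest $\rho$-ball around $\hat S_n$ with posterior probability at least $1-\alpha$. TZG select the $d\in\{1,\dots,d_{\max}\}$ that minimizes
$$\operatorname{dev}(d,\alpha)=\frac1{d_{\max}-d+1}\sum_{k=d}^{d_{\max}}\Big|\operatorname{rad}(k,\alpha)-\sqrt{1-\max(d,2k-p)/k}\,\Big| .$$

**Corollary 4.1.** *Let $d_0\le d_{\max}<p$, and let the conditions of Theorem 3.1 hold for $d=d_{\max}$. Then the rule selects $d_{\max}$ with probability tending to one.*

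Under the projection prior, then, the selected dimension asymptotically carries no information about $d_0$.

### 4.2 The Estimated Subspace and Predictor Importance

**Corollary 4.2.** *In Theorem 3.1, let $d>d_0$, let the design be spherically symmetric, and let the prior be invariant.*

1. *The random measure $\nu_n$ converges in distribution to the point mass $\delta_{S^*}$, where $S^*$ is uniform on $\mathcal V$.*
2. *Almost surely, $\delta_S$ is a weak limit point of $(\nu_n)$ for every $S\in\mathcal V$.*

The dispersion anticipated by TZG is present, but it lies between data sets and cannot be seen within one posterior. Any fixed correct subspace belongs to the credible ball with probability tending to zero.

TZG also rank predictors by $\operatorname{imp}_i=(\sum_j\beta_j^2b_{ji}^2)^{1/2}$. Under the projection prior this ranks the diagonal entries of $\mathbf P_S$. Consider two irrelevant predictors $i$ and $i'$, whose coordinate axes are orthogonal to $S_0$. The corresponding entries of $\mathbf P_{S^*}$ are exchangeable and almost surely distinct. In the setting of Corollary 4.2, the posterior probability that $\operatorname{imp}_i>\operatorname{imp}_{i'}$ therefore converges in distribution to a fair coin on $\{0,1\}$.

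## 5 Discussion

A concentrated posterior on $S$ is not evidence that all its directions matter. In Theorem 3.1 the model is correct and the conditional density is estimated consistently, yet the posterior becomes certain about a quantity that is not identified.

Theorem 3.1 does not apply to the unconstrained basis prior used by TZG, so it does not conflict with their simulations. Theorem 3.2 applies to the version of that prior described in Section 2, but it does not determine how much posterior mass falls in each regime or in the window between them. We have not treated their hyperpriors on the variances or their finite node approximation.

The argument gives no rate of collapse, and it locates the point mass only for spherical designs. It also needs smoothness of $\mathbf r_S$, which excludes designs such as the uniform distribution on a cube.

## Appendix: Technical Details

Put $D=d+1$. The constants $C,c>0$ may change from line to line. Let $Q_w$ be the law of $z$ under $f_w$, let $Q_0=Q_{w_0}$, and write $Qg=\int g\,dQ$. Let $H(w)$ be the Hellinger distance between $Q_w$ and $Q_0$, and let $L_n(w)=\prod_{i\le n}(f_w/f_0)(z_i)$. The reproducing kernel Hilbert space (RKHS) of $w$ given $\theta$ is $\mathcal H_\theta$, with norm $\|\cdot\|_\theta$. For measures, $\|\cdot\|$ is the total variation norm.

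In Lemmas A.1–A.5 the law of $\theta$ may depend on $n$ and may set some $\beta_j$ to zero, provided (2) and (3) hold with fixed constants. We use three facts about $W$.

**(G1)** If the Fourier transform of $g\in L_2(\mathbb R^D)$ vanishes outside the ball of radius $\Omega$, then the squared norm of $g$ in the RKHS of $W(a_1u_1,\dots,a_Du_D)$ is at most
$$C a_1\cdots a_D\exp\{\Omega^2/(4\min_j a_j^2)\}\,\|g\|_2^2 .$$
In one dimension, raising the rescaling from $a'$ to $a$ multiplies squared RKHS norms by at most $a/a'$. Both statements follow from the Gaussian spectral density.

**(G2)** Let $1\le a\le n$ and $W^a=W(a\,\cdot)$ on $[-1,1]^D$. Both $-\log\Pr(\|W^a\|_\infty\le1/n)$ and the uniform metric entropy of its RKHS unit ball at radius $n^{-2}$ are at most $Ca^D(\log n)^{D+1}$ (van der Vaart and van Zanten 2009, Lemmas 4.5 and 4.6).

**(G3)** By Borell's inequality, $\Pr(\sup_{[-n,n]^D}|\nabla W|>u)\le e^{-cu^2}$ for $u\ge\log n$ and large $n$.

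**Lemma A.1.** *Under the conditions of either theorem there are sequences $J,K,\bar\beta\to\infty$, with $J=o(K)$ and $\bar\beta^D\le K$, having the following property. Put $\epsilon=(K/n)^{1/2}$. For any sequence $n/2\le n'\le n$, with probability tending to one,*
$$\int L_{n'}\,d\Pi\ge e^{-J},\qquad\int 1\{H(w)>\epsilon\text{ or }\max(\beta_1,\beta_y)>\bar\beta\}\,L_{n'}\,d\Pi\le e^{-2J}.\tag{4}$$
*One can take $K\le n^{1/2-c}$ in case (a) and $K\le(\log n)^C$ in case (b). If $w_0\in C^\infty$, one can take $K\le n^\kappa$ for any prescribed $\kappa>0$.*

*Proof.* Choose an orthonormal $\mathbf B_*$ whose span contains $S_0$. Extend $v(\mathbf u,t)=w_0(\mathbf B_*\mathbf u,t)$ from $\{|\mathbf u|\le1\}\times[0,1]$ to a compactly supported function on $\mathbb R^D$.

If $w_0$ is Hölder of order $s$, use a Hölder extension and put $a=n^{1/(2s+\max(\gamma,D))}$. Convolution with a band-limited kernel gives a function $\tilde v$ with spectrum in the ball of radius $a$ and uniform error $O(a^{-s})$. If $w_0\in C^\infty$, take $s$ large. If $w_0$ is analytic, use a Gevrey cutoff of order two, so that $|\hat v(\omega)|\le Ce^{-c|\omega|^{1/2}}$. Truncating $\hat v$ at $a=(\log n)^3$ then gives a function $\tilde v$ with error $O(1/n)$.

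By (G1), $\tilde v$ has squared norm $O(a^D)$ in the RKHS of $W^a$. The Cameron–Martin formula and (G2) give
$$\Pr(\|W^a-\tilde v\|_\infty\le1/n)\ge\exp\{-Ca^D(\log n)^{D+1}\}.$$
Combine this with (G3) at $u=n$ and with (3) at $\eta=n^{-3}$. We obtain
$$\Pi(\|w-w_0\|_\infty^2\le J_0/n)\ge e^{-J_0},\qquad J_0=a^{\max(\gamma,D)}(\log n)^C .$$
On this event the first two $Q_0$-moments of $\log(f_0/f_w)$ are $O(J_0/n)$. Jensen's and Chebyshev's inequalities yield the first bound in (4) with $J=J_0\log n$.

Put $\bar\beta=(CJ)^{1/\gamma}$ with $C$ large, and $K=(J+\bar\beta^D)(\log n)^{D+2}$. These sequences have the stated sizes. Let $F$ be the event that

- $\max(\beta_1,\beta_y)\le\bar\beta$,
- $|\nabla W|\le n$ on $[-n,n]^D$, and
- $W^{\bar\beta}$ is uniformly within $1/n$ of its RKHS ball of radius $n$.

By (2), (G2), (G3) and the Gaussian isoperimetric inequality, $\Pi(F^c)\le e^{-4J}$.

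On $F$, the function $w$ is $W^{\bar\beta}$ composed with a linear contraction into $[-1,1]^D$. Discretize these contractions at mesh $n^{-3}$ and apply (G2). The resulting class of functions $w$ has uniform entropy $o(K)$ at radius $C/n$. Hence there are tests of $Q_0$ against $F\cap\{H>\epsilon\}$ with both error probabilities at most $e^{-cK}$ (Ghosal, Ghosh and van der Vaart 2000, Theorem 7.1). Fubini's theorem and Markov's inequality give the second bound in (4). □

**Lemma A.2.** *There is a constant $C_0$ such that $\|(\mathbf I-\mathbf P_S)\mathbf P_0\|\le C_0H(w)$ whenever $w$ depends on $\mathbf x$ only through $\mathbf P_S\mathbf x$.*

*Proof.* For smooth $\psi$ with compact support in the interior of $\mathcal X\times[0,1]$, put $\mathbf m_\psi=\int f_0\nabla_{\mathbf x}\psi=-\int\psi\nabla_{\mathbf x}f_0$. These vectors span $S_0$, so finitely many of them form a basis. If $\mathbf u\perp S$ is a unit vector, then $\int f_w\,\mathbf u^\top\nabla_{\mathbf x}\psi=0$. Since $q$ is bounded below on the support of $\psi$, it follows that $|\mathbf u^\top\mathbf m_\psi|\le C_\psi H(w)$. □

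We now treat both theorems together. Fix $1\le k\le d$ and let $S$ denote $\operatorname{span}(\mathbf b_1,\dots,\mathbf b_k)$.

- For Theorem 3.1, take $k=d$ and $A_n=\{\min(\beta_d,\beta_y)\ge\underline\beta\}$.
- For Theorem 3.2, take $K\le n^{\delta/2}$ and $A_n=\{\beta_k\ge n^{-1/2+\delta},\ \beta_j=0\text{ for }j>k,\ \beta_y\ge\underline\beta\}$.

In all cases $K^2=o(n)$. Define
$$\Theta_n=\{\theta\in A_n:\ \max(\beta_1,\beta_y)\le\bar\beta,\ \|(\mathbf I-\mathbf P_S)\mathbf P_0\|\le C_0\epsilon\}.$$
Let $\nu_n^A$ be the image under $S$ of the posterior restricted to $A_n$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1/(8\sqrt p)$.

**Lemma A.3.** *For each integer $R$ there are functions $\mathbf e_1,\dots,\mathbf e_R:[0,1]\to\mathbb R^p$, depending on $n$ and satisfying $|\mathbf e_l|\le1/4$, with the following properties. Write $h_l^S(\mathbf x,t)=\mathbf r_S(\mathbf x)^\top\mathbf e_l(t)$.*

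*(i) For every integrable $\varphi$, we have $\int\mathbf e_l\varphi\to0$ and $\int\mathbf e_l\mathbf e_{l'}^\top\varphi\to1\{l=l'\}\,\mathbf I\int\chi^2\varphi$.*

*(ii) $\sqrt n\,Q_0(\mathbf x^\top\mathbf e_l-h_l^S)\to0$ uniformly on $\Theta_n$.*

*(iii) There are $g_{l,\theta}\in\mathcal H_\theta$ such that $\sqrt K\,\|g_{l,\theta}-h_l^S\|_\infty\to0$ and $\epsilon\|g_{l,\theta}\|_\theta\to0$ uniformly on $\Theta_n$.*

*Proof.* As the $pR$ coordinates of $\mathbf e_1,\dots,\mathbf e_R$, start from the functions $\sqrt2\,\chi(t)\cos(\pi ijt)$, $1\le i\le pR$. If $j\to\infty$, the Riemann–Lebesgue lemma gives (i).

*Case (b).* Take $j=\lceil(\log n)^{1/4}\rceil$ and put $\mathbf c(\mathbf x)=\int\mathbf e_l(t)f_0(\mathbf x,t)\,dt$. This function depends only on $\mathbf P_0\mathbf x$. Integration by parts shows that its Lipschitz constant on $\mathbb U$ is $O(j^{-M})$ for every $M$. Since $\mathbf x-\mathbf r_S$ is orthogonal to functions of $\mathbf P_S\mathbf x$,
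$$|Q_0(\mathbf x^\top\mathbf e_l-h_l^S)|=\big|\mathbb E\,(\mathbf x-\mathbf r_S)^\top\{\mathbf c(\mathbf x)-\mathbf c(\mathbf P_S\mathbf x)\}\big|\le C_Mj^{-M}\epsilon .$$
This proves (ii), because $K\le(\log n)^C$.

For (iii), express $h_l^S$ in the coordinates $(\mathbf u,t)=(\mathbf B^\top\mathbf x,t)$, and multiply it by a fixed smooth cutoff equal to one on $|\mathbf u|\le1$. The product has derivatives of order $M$ bounded by $C_Mj^M$, uniformly in $\mathbf B$. Truncate its Fourier transform at $\Omega=(\log n)^{1/3}$. The uniform error is $O(j^M\Omega^{D-M})$ for all $M>D$, which is smaller than any negative power of $\log n$. By (G1), the squared RKHS norm of the truncation is at most $CK\exp\{\Omega^2/(4\underline\beta^2)\}=n^{o(1)}$.

*Elliptical designs.* Fix $j$ for the moment, and replace each coordinate function by a polynomial within $1/j$ of it. The linear map $e\mapsto Q_0\{\mathbf x\,e(t)\}$ on scalar polynomials has finite-dimensional range, so it has a fixed linear right inverse on that range. Its values at our polynomials tend to zero as $j\to\infty$. Subtracting polynomial corrections that tend to zero uniformly, we may therefore arrange that $Q_0(\mathbf x\mathbf e_l^\top)=0$. Since $\mathbf r_S$ is linear, the expression in (ii) then vanishes identically.

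Now $h_l^S$ is a linear combination, with bounded coefficients, of finitely many monomials $u_ht^i$, where $u_h=\mathbf b_h^\top\mathbf x$ and $h\le k$. For a rescaling $a>0$, put $a'=\min(a,1)$ and $M=\lceil\log n\rceil$. Approximate $u^i$ on $[-1,1]$ by
$$u^ie^{-a'^2u^2}\sum_{r\le M}(a'u)^{2r}/r!\,.$$
The error is at most $1/(M+1)!=o(1/n)$. The functions $\{(2a'^2)^r/r!\}^{1/2}u^re^{-a'^2u^2}$, $r\ge0$, are orthonormal in the RKHS of the kernel $e^{-a'^2(u-u')^2}$ (Steinwart, Hush and Scovel 2006). By this fact and (G1), the squared norm of the approximant at rescaling $a$ is at most
$$\frac a{a'}\,(2a'^2)^{-i}\sum_{r\le M}\frac{(2r+i)!}{4^r(r!)^2}\le C_i\max(a,1)\,a'^{-2i}(\log n)^{i+1}.$$
Take tensor products, using $i=0$ for the unused coordinates. This gives $g_{l,\theta}$ with uniform error $O(1/n)$ and
$$\epsilon^2\|g_{l,\theta}\|_\theta^2\le\frac{C_jK^2(\log n)^{C_j}}{n\min(\beta_k,1)^2}.$$
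The right side tends to zero both in case (a) and in the setting of Theorem 3.2. Finally, let $j=j_n\to\infty$ slowly enough that (iii) persists. □

Fix $\lambda>0$ and $R$, and put
$$m=\lceil\lambda\sqrt n\rceil,\qquad n_0=n-m,\qquad h_l=\mathbf x^\top\mathbf e_l-Q_0(\mathbf x^\top\mathbf e_l).$$
Then $|h_l|\le1/2$. Let $\mathbb Q_l$ be the law of an independent sample whose first $n_0$ members come from $Q_0$ and whose last $m$ come from $(1+h_l)Q_0$.

After a uniform random permutation, this sample has density $\ell_l=\mathbb E_I\prod_{i\in I}\{1+h_l(z_i)\}$ with respect to $Q_0^n$, where $I$ is a uniform $m$-subset of $\{1,\dots,n\}$. The hypergeometric law is dominated by the binomial in convex order (Hoeffding 1963, Theorem 4). Hence, with $I'$ an independent copy of $I$,
$$Q_0^n(\ell_l\ell_{l'})=\mathbb E\{1+Q_0(h_lh_{l'})\}^{|I\cap I'|}\le\exp\{|Q_0(h_lh_{l'})|\,m^2/n\}.$$
By Lemma A.3(i), $Q_0(h_lh_{l'})\to0$ for $l\ne l'$. Therefore
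$$\limsup_nQ_0^n\ell_l^2\le e^{\lambda^2},\qquad\limsup_nQ_0^n\Big(\frac1R\sum_l\ell_l-1\Big)^2\le\frac{e^{\lambda^2}}R.\tag{5}$$
In particular, permutation invariant events of vanishing $Q_0^n$-probability have vanishing $\mathbb Q_l$-probability.

Let $\mathbb G g=n_0^{-1/2}\sum_{i\le n_0}\{g(z_i)-Q_0g\}$. Write $E_w(\cdot\mid\mathbf x)$ and $\operatorname{Var}_w(\cdot\mid\mathbf x)$ for conditional moments under $f_w$, and put $\bar g=g-E_{w_0}(g\mid\mathbf x)$. Define
$$Z_l(S)=\mathbb G\,\overline{h_l^S},\qquad\Gamma(S,S')=Q_0\{\chi(t)^2\,\mathbf r_S^\top\mathbf r_{S'}\}.$$
By Lemma A.3(i) and dominated convergence, the covariance of $Z_l(S)$ and $Z_{l'}(S')$ tends to $1\{l=l'\}\Gamma(S,S')$, uniformly in $S$ and $S'$. The map $S\mapsto\mathbf r_S$ is Lipschitz in the uniform norm, so $Z_l$ has uniformly sub-Gaussian increments on the compact manifold $\mathcal G_{p,k}$. The Lindeberg theorem and chaining give
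$$(Z_1,\dots,Z_R)\rightsquigarrow(\zeta_1,\dots,\zeta_R)\quad\text{in }C(\mathcal G_{p,k})^R,\tag{6}$$
where the $\zeta_l$ are independent continuous centered Gaussian fields with covariance $\Gamma$.

**Lemma A.4.** *Let $\mu$ be the image of $1_{A_n}L_{n_0}\,d\Pi$ under $S$. Put*
$$\mu_l(dS)=e^{\lambda Z_l(S)+\lambda^2\Gamma(S,S)/2}\mu(dS),\qquad I_n=\int L_n\,d\Pi .$$
*Then $\|\nu_n^A-\mu_l/I_n\|\to0$ in $\mathbb Q_l$-probability.*

*Proof.* Write $h=h_l$, $g=g_{l,\theta}$ and $\xi=m/n_0$, so that $\xi\sqrt{n_0}\to\lambda$. Let
$$T=\{(\theta,w):\theta\in\Theta_n,\ H(w)\le2\epsilon\},$$
and let $\mu'$ be the image of $1_TL_n\,d\Pi$ under $S$. By (4), (5) and Lemma A.2, we have $\|\nu_n^A-\mu'/I_n\|=o_P(1)$, and $I_n\ge e^{-J}$ with probability tending to one. Since $\|\mu'\|\le I_n$, it suffices to prove
$$\|\mu'-\mu_l\|\le o_P(1)\|\mu_l\|+o_P(e^{-J}).\tag{7}$$

*Step 1: the last $m$ observations.* Their contribution to $L_n(w)$ equals $(1+Q_wh)^m\Lambda_w$. Here $\Lambda_w$ is the $m$-sample likelihood ratio of $(1+h)Q_w/(1+Q_wh)$ against $(1+h)Q_0$. On $T$ these two laws are within $C\epsilon$ in Hellinger distance, so
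$$\mathbb E|\Lambda_w-1|\le C\sqrt m\,\epsilon\to0 .$$
Condition on the first $n_0$ observations, and apply Fubini's theorem and Markov's inequality. It follows that replacing $\Lambda_w$ by one changes $\mu'$ by an $o_P(1)$ fraction of its mass.

On $T$ we have $|Q_wh|\le C\epsilon$. Also $Q_w(\mathbf x^\top\mathbf e_l)=Q_wh_l^S$, because $f_w$ depends on $\mathbf x$ only through $\mathbf P_S\mathbf x$. Lemma A.3(ii) and (iii) now give, uniformly on $T$,
$$m\log(1+Q_wh)=m(Q_w-Q_0)g+o(1)=O(\sqrt K).\tag{8}$$

*Step 2: discarding irregular parameters.* Put $\phi_w(\mathbf x)=E_w(g\mid\mathbf x)-E_{w_0}(g\mid\mathbf x)$. Let $U(w)$ be the Paley–Wiener integral of $g$, which given $\theta$ has prior law $N(0,\|g\|_\theta^2)$. For a sequence $\eta_n\to0$, let $T^*$ be the set of $(\theta,w)\in T$ at which each of
$$|\mathbb G\phi_w|,\qquad n_0^{-1/2}|\mathbb G\operatorname{Var}_w(g\mid\mathbf x)|,\qquad|\mathbb G\bar g-Z_l(S)|,\qquad\xi|U(w)|\tag{9}$$
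is at most $\eta_n$.

Fix $(\theta,w)\in T$, and suppose that $z_1,\dots,z_{n_0}$ are drawn either from $Q_w$ or from $Q_{w-\xi g}$. Both laws have design density $q$. Both are within $3\epsilon$ of $Q_0$ for large $n$, since $\xi\|g\|_\infty=o(\epsilon)$. The first three quantities in (9) are controlled as follows.

- The function $\phi_w$ is bounded and $Q_0\phi_w^2\le C\epsilon^2$. By Bernstein's inequality, the first quantity exceeds $\eta_n$ with probability at most $2\exp\{-c\eta_n^2/(\epsilon^2+n^{-1/2})\}$.
- For the second, Hoeffding's inequality gives the bound $2e^{-cn\eta_n^2}$.
- Put $\Delta=\|g-h_l^S\|_\infty$. The variable $\mathbb G\bar g-Z_l(S)$ has mean $O(\sqrt K\Delta)=o(1)$. It deviates from its mean by more than $\eta_n/2$ with probability at most $2e^{-c\eta_n^2/\Delta^2}$.

Under the prior, $\xi U(w)$ and $\xi U(w+\xi g)$ are normal with variance $\xi^2\|g\|_\theta^2$, and their means are $0$ and $\xi^2\|g\|_\theta^2$.

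Each of $\epsilon^2$, $n^{-1/2}$, $\Delta^2$ and $\xi^2\|g\|_\theta^2$ is $o(1/K)$, uniformly on $\Theta_n$. If $\eta_n\to0$ slowly enough, all these failure probabilities are therefore at most $e^{-3K}$. Since $L_{n_0}(w)\,dQ_0^{n_0}=dQ_w^{n_0}$, Fubini's theorem gives
$$\int\big[1\{(\theta,w)\in T\setminus T^*\}+1\{(\theta,w+\xi g)\in T\setminus T^*\}\big]L_{n_0}(w)\,d\Pi=O_P(e^{-3K}).\tag{10}$$
By (8) and (10), we may replace $T$ by $T^*$ at a cost of $o_P(e^{-J})$.

*Step 3: shifting the process.* A cumulant expansion of the normalizing integrals gives
$$\log\frac{L_{n_0}(w-\xi g)}{L_{n_0}(w)}=-\xi\sqrt{n_0}\,(\mathbb G\bar g-\mathbb G\phi_w)+m(Q_w-Q_0)g-\frac{\xi^2}2\sum_{i\le n_0}\operatorname{Var}_w(g\mid\mathbf x_i)+O(n\xi^3).$$
The remainder is uniform in $w$ because $g$ is bounded. Moreover, $Q_0\operatorname{Var}_w(g\mid\mathbf x)=\Gamma(S,S)+o(1)$ uniformly on $T$. By (8) and (9), uniformly on $T^*$,
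$$L_{n_0}(w)(1+Q_wh)^m=L_{n_0}(w-\xi g)\exp\{\lambda Z_l(S)+\lambda^2\Gamma(S,S)/2+o_P(1)\}.$$

For fixed $\theta$, change variables to $v=w-\xi g$. The Cameron–Martin density is $\exp\{-\xi U(v)-\xi^2\|g\|_\theta^2/2\}$, which is $1+o(1)$ when $(\theta,v+\xi g)\in T^*$. Up to the errors allowed in (7), $\mu'$ is thus the image under $S$ of
$$1\{(\theta,v+\xi g)\in T^*\}\;e^{\lambda Z_l(S)+\lambda^2\Gamma(S,S)/2}L_{n_0}(v)\,\Pi(d\theta,dv).$$
It remains to replace the indicator by $1_{A_n}$. If $\theta\in A_n$, $\max(\beta_1,\beta_y)\le\bar\beta$ and $H(v)\le\epsilon$, then Lemma A.2 shows that $(\theta,v+\xi g)\in T$. By (4) and (10), the omitted set therefore has $L_{n_0}d\Pi$-mass $O_P(e^{-2J})$. The exponential factor is uniformly $O_P(1)$ by (6). This proves (7). □

**Lemma A.5.** *Under $Q_0^n$, $\operatorname{spread}(\nu_n^A)\to0$ in probability.*

*Proof.* We may assume $\Pi(A_n)>0$. Put
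$$\sigma^2(S,S')=Q_0\{\chi^2|\mathbf r_S-\mathbf r_{S'}|^2\}\le1,\qquad V(\nu)=\iint\sigma^2\,d\nu\,d\nu .$$
If $\sigma(S,S')=0$, then $\mathbf P_S\mathbf x=\mathbf P_S\mathbf r_S(\mathbf x)=\mathbf P_S\mathbf r_{S'}(\mathbf x)$ on the interior of $\mathcal X$. Thus $\mathbf P_S\mathbf x$ is a function of $\mathbf P_{S'}\mathbf x$, which forces $S=S'$. By continuity and compactness, $\sigma$ is bounded away from zero on $\{\rho\ge\eta\}$ for each $\eta>0$. It therefore suffices to show that $Q_0^nV(\nu_n^A)\to0$.

For a probability measure $\nu$ and a continuous function $Z$ on $\mathcal G_{p,k}$, let $\nu_Z$ be the probability measure proportional to $e^{\lambda Z}\nu$. Put $\Phi(\nu,Z)=V(\nu_Z)$, a bounded and jointly continuous function. Let $\tilde\nu$ be the normalization of $e^{\lambda^2\Gamma(S,S)/2}\mu(dS)$. It depends on the first $n_0$ observations but not on $l$. Since $\nu_n^A$ has mass at most one, Lemma A.4 gives
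$$\mathbb Q_lV(\nu_n^A)\le\mathbb E\,\Phi(\tilde\nu,Z_l)+o(1).$$
Average over $l$, and bound the average at $\tilde\nu$ by its supremum over all $\nu$. The posterior is permutation invariant, so (5) and (6) yield
$$\limsup_nQ_0^nV(\nu_n^A)\le\Big(\frac{e^{\lambda^2}}R\Big)^{1/2}+\mathbb E\sup_\nu\frac1R\sum_{l=1}^R\Phi(\nu,\zeta_l).$$
The probability measures on $\mathcal G_{p,k}$ form a compact metric space. By the uniform law of large numbers, the right side tends to $\sup_\nu\mathbb E\,\Phi(\nu,\zeta_1)$ as $R\to\infty$.

For fixed $\nu$, Gaussian integration by parts gives
$$\mathbb E\int\zeta_1\,d\nu_{\zeta_1}=\lambda\,\mathbb E\Big[\int\Gamma(S,S)\,\nu_{\zeta_1}(dS)-\iint\Gamma\,d\nu_{\zeta_1}d\nu_{\zeta_1}\Big]=\frac\lambda2\,\mathbb E\,\Phi(\nu,\zeta_1).$$
This identity is immediate for finitely supported $\nu$, and it extends to all $\nu$ by weak approximation. Consequently
$$\limsup_nQ_0^nV(\nu_n^A)\le\frac2\lambda\,\mathbb E\sup_S\zeta_1(S).$$
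The expectation is finite and does not depend on $\lambda$. Let $\lambda\to\infty$. □

*Proof of Theorem 3.1.* Here $\nu_n^A=\nu_n$, so Lemma A.5 gives $\operatorname{spread}(\nu_n)\to0$. The stated inequality holds because a minimum is at most an average. By Lemmas A.1 and A.2, the posterior probability of $\|(\mathbf I-\mathbf P_S)\mathbf P_0\|\le C_0\epsilon$ tends to one. Since $\nu_n$ concentrates around $\hat S_n$, the last assertion follows. □

*Proof of Theorem 3.2.* Take $K\le n^{\delta/2}$. Obtain $\theta^-$ from $\theta$ by setting to zero every $\beta_j\le n^{-1/2-\delta}$. Define $w^-$ by (1) from $\theta^-$ and the same $W$. The law of $\theta^-$ satisfies (2) and (3) with the original constants.

By (2) and (G3), outside a set of prior probability $2e^{-4J}$ we have $\max(\beta_1,\beta_y)\le\bar\beta$ and $|\nabla W|\le n^{\delta/2}$ on $[-n,n]^D$. There,
$$\|w-w^-\|_\infty\le Cn^{-1/2-\delta/2}.$$
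Under either $Q_w^n$ or $Q_{w^-}^n$, the variable $\log\{L_n(w)/L_n(w^-)\}$ is then a sum of $n$ independent terms, each of size $O(n^{-1/2-\delta/2})$ and mean $O(n^{-1-\delta})$. By Hoeffding's inequality, it exceeds $n^{-\delta/8}$ in absolute value with probability at most $2\exp(-cn^{3\delta/4})$. Arguing as for (10), we obtain
$$\int|L_n(w)-L_n(w^-)|\,d\Pi\le o(1)\int L_n(w)\,d\Pi+O_P(e^{-4J}).$$
By (4), the posterior of $\theta$ is within $o_P(1)$ in total variation of the posterior computed with $w^-$ in place of $w$.

On the event in the theorem, $w^-$ does not involve $\mathbf b_{k+1},\dots,\mathbf b_d$. These vectors therefore retain their conditional prior, which proves part 2. Lemma A.5, applied to the law of $\theta^-$, proves part 1.

For the Remark, Markov's inequality gives $\int1\{\beta_d<n^{-1/4}\}L_n\,d\Pi=O_P\{\exp(-n^{c/4})\}$. By (4) with $K\le n^{c/8}$, this event has vanishing posterior probability. Now apply part 1 with $k=d$ and $\delta=1/4$. □

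*Proof of Corollary 4.1.* Theorem 3.1 and Markov's inequality give $\operatorname{dev}(d_{\max},\alpha)=\operatorname{rad}(d_{\max},\alpha)\to0$ in probability. For $d<d_{\max}<p$ we have $\max(d,2d_{\max}-p)\le d_{\max}-1$. The term $k=d_{\max}$ alone then shows that $\operatorname{dev}(d,\alpha)\ge d_{\max}^{-3/2}-o_P(1)$. □

*Proof of Corollary 4.2.* Orthogonal maps that fix $S_0$ pointwise preserve both $Q_0$ and the prior. Hence they preserve the mean measure $\mathbb E\nu_n$. By Theorem 3.1, every limit point of $\mathbb E\nu_n$ is supported on $\mathcal V$, where these maps act transitively. So $\mathbb E\nu_n$ tends to the uniform law on $\mathcal V$. The Wasserstein distance between $\nu_n$ and $\delta_{\hat S_n}$ tends to zero in probability, and part 1 follows.

Let $O$ be a weakly open set containing some $\delta_S$ with $S\in\mathcal V$. Part 1 gives $\liminf_n\Pr(\nu_n\in O)>0$, so with positive probability $\nu_n\in O$ infinitely often. This event is invariant under finite permutations of the data. By the Hewitt–Savage law it has probability one. Letting $O$ range over a countable base proves part 2. □

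**Lemma A.6.** *A strictly positive $C^\infty$ density on $\mathbb U$ is a smooth design.*

*Proof.* Extend $q$ smoothly to $\mathbb R^p$. With $\mathbf u=\mathbf P_S\mathbf x$ and $a=(1-|\mathbf u|^2)^{1/2}$,
$$\mathbf r_S(\mathbf x)=\int(\mathbf u+a\mathbf v)\,q(\mathbf u+a\mathbf v)\,d\mathbf v\Big/\int q(\mathbf u+a\mathbf v)\,d\mathbf v ,$$
where both integrals are over the unit ball of $S^\perp$. Each integral is smooth in $(S,\mathbf u,a)$ and even in $a$. A smooth function that is even in one variable is a smooth function of the square of that variable (Whitney 1943). Substituting $a^2=1-|\mathbf u|^2$ therefore makes both integrals smooth in $(S,\mathbf u)$. The denominator is positive on the compact set $\{(S,\mathbf u):\mathbf u\in S,\ |\mathbf u|\le1\}$. Multiplying the ratio by a cutoff around this set gives $\Psi$. □
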